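\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ty}{\mathcal T}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title[Iterations with sparse anchoring]{Modified Halpern and Tikhonov-Mann iterations with sparse anchoring: the threshold in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the strong convergence theorem for the modified Halpern and Tikhonov-Mann iterations in CAT(0) spaces to scalars which may use the anchor only on a set of times of density zero, and we determine how far such an extension can go. Under a combinatorial condition on the gaps between anchoring times, both iterations converge in all complete CAT(0) spaces exactly when they converge for plane rotations. This contains the convergence theorem of Cheval, Kohlenbach and Leu\c{s}tean. The gap condition has one instance for each order, and no finite number of them suffices. If the anchor is used at step $n$ with nonincreasing probability $p_n$ and weight $1/(np_n)$, then, almost surely, the resulting Halpern iteration converges in all complete CAT(0) spaces if and only if $p_n=n^{-o(1)}$. The negative results rest on a construction of CAT(1) metrics with acute edges on all semilattices of finite height.
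\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a convex set, for the moment in a Banach space, let $T:C\to C$ be nonexpansive, and fix an anchor $u\in C$ and sequences $(\beta_n)$, $(\lambda_n)$ in $[0,1]$. If one alternates the steps
\[
x\mapsto(1-\beta_n)u+\beta_nx,\qquad x\mapsto(1-\lambda_n)x+\lambda_nTx,
\]
then the outputs of the second step form the \emph{Tikhonov-Mann iteration} \cite{BCM,CL}, and those of the first form the \emph{modified Halpern iteration} \cite{KX}. The choice $\lambda_n=1$ gives the Halpern iteration \cite{Hal}.

Cheval, Kohlenbach and Leu\c{s}tean \cite{CKL} reduced the two iterations to each other. Building on \cite{CP,SK}, they deduced that both converge in complete CAT(0) spaces, with rates of metastability, provided that $\beta_n\to1$, $\sum(1-\beta_n)=\infty$, $\liminf\lambda_n>0$, and both sequences have bounded variation. Bounded variation goes back to Wittmann \cite{Wit}, and it is also the condition on the scalars used in the later extensions \cite{DP,Che,DL}. The usual alternatives are that $(1-\beta_{n+1})/(1-\beta_n)\to1$, or that $\lambda_n$ stays away from $0$ and $1$; see \cite{Xu,Suz} and, for CAT(0) spaces, \cite{Sae}. For the Halpern iteration, none of these conditions allows the anchor to be used only at rare times.

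In this paper we treat such sparse anchoring. Our hypothesis $(G)$ asks, for every $s$, that a set of times carrying a definite amount of anchoring weight realize a positive proportion of all vectors of $s$ successive gaps. Under $(G)$, Theorem~\ref{main} gives a necessary and sufficient condition for convergence in all complete CAT(0) spaces. It covers all the conditions just recalled. It also applies, for instance, when the anchor is used only at the times $\lfloor k\ln k\rfloor$.

We then show that the result is sharp. If the set of anchoring times contains no large sumset, the Halpern iteration fails for an isometry of a finite-dimensional CAT(0) complex (Theorem~\ref{divergence}). This yields a threshold (Theorem~\ref{threshold}). For weights whose exponential sums have a power saving, $1-\beta_n\le n^{-1+o(1)}$ guarantees convergence, whereas $1-\beta_n\le n^{-1+\gamma}$ does not, for any $\gamma>0$. For random anchoring times we obtain an exact characterization. Uniform rates of metastability exist whenever our convergence theorem applies, but, unlike \cite{CKL}, we give no explicit rates.

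Several ideas are borrowed. We use types in the sense of Krivine and Maurey \cite{KM}, and invariant measures on a compactification by distance functions, in the spirit of \cite{KL}. Lemma~\ref{centers} is a nonlinear relative of the Jacobs-de Leeuw-Glicksberg decomposition \cite{dLG}; almost periodic orbits in locally compact CAT(0) spaces are studied in \cite{KP}. The recursion in Lemma~\ref{means} is modelled on Sturm's law of large numbers \cite{Stu}. Exponential sums are the classical test for weighted mean ergodic theorems \cite{BE}. Cones over graphs were used as CAT(0) spaces with non-Hilbertian behaviour by Gromov and Kondo \cite{Kon}. Further credits for the geometric construction are given in Section~\ref{sec-div}.

\section{CAT(0) spaces}\label{sec-cat}

Our general references are \cite{BH,Bac}. In a CAT(0) space, $(1-\lambda)x+\lambda y$ denotes the point of the geodesic from $x$ to $y$ at distance $\lambda d(x,y)$ from $x$. Each function $F=d^2(z,\cdot)$ is \emph{strongly convex}:
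\begin{equation}\label{CN}
F((1-\lambda)x+\lambda y)\le(1-\lambda)F(x)+\lambda F(y)-\lambda(1-\lambda)d^2(x,y).
\end{equation}
On a complete CAT(0) space, a continuous strongly convex $F\ge0$ has a unique minimizer $c$, and
\begin{equation}\label{var}
F(x)\ge F(c)+d^2(x,c)\quad\text{for all }x.
\end{equation}

In the rest of this section, $C$ is a separable complete CAT(0) space of diameter at most $1$, $T:C\to C$ is nonexpansive and has fixed points, $u\in C$, and $\rho=d(u,Fix(T))$. If $F$ is as above and $F\circ T\le F$, then its minimizer is fixed by $T$, so \eqref{var} gives
\begin{equation}\label{inv}
F(u)\ge\rho^2.
\end{equation}

\subsection{Types}

Write $[x]$ for the function $d(x,\cdot)$. Let $\Ty$ be the closure of $\{[x]\mid x\in C\}$ in $[0,1]^C$; its elements are called \emph{types}. Types are $1$-Lipschitz. Hence $\Ty$ is compact and metrizable, and convergence in $\Ty$ is uniform on compact subsets of $C$. Limits of measures on $\Ty$ or on its powers are weak limits, and a \emph{limit law} is a limit of laws along a subsequence.

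The square of a type $\phi$ is strongly convex. We denote its minimizer by $c(\phi)$ and put $r(\phi)=\min\phi$, so that
\begin{equation}\label{type}
\phi^2(x)\ge r^2(\phi)+d^2(x,c(\phi)).
\end{equation}
The map $r$ is upper semicontinuous. The map $c$ is Borel: it is the pointwise limit of the maps sending $\phi$ to the first term $x$ of a fixed dense sequence with $\phi(x)<r(\phi)+1/j$.

\begin{lemma}\label{afp}
For every $\eps>0$ there is $\theta\in(0,1)$ such that $d(x,Tx)\le\theta$ implies $d^2(u,x)\ge\rho^2-\eps$.
\end{lemma}
\begin{proof}
Otherwise, a limit of types of counterexamples is a type $\phi$ with $\phi\circ T\le\phi$ and $\phi^2(u)\le\rho^2-\eps$. This contradicts \eqref{inv}.
\end{proof}

\subsection{Orbits with compact closure}

Let $K$ be the set of points whose $T$-orbit has compact closure. It contains $Fix(T)$ and is $T$-invariant. It is closed because $T$ is nonexpansive.

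\begin{lemma}\label{centers}
Let $N_j\to\infty$. For each $j$, let $\xi$ be a random point of $C$ with finitely many values, and let $h$ be independent of $\xi$ and uniform on $\{0,\dots,N_j-1\}$. Under every limit law of $[T^h\xi]$ we have $c(\phi)\in K$ almost surely.
\end{lemma}
\begin{proof}
Along a further subsequence, $([T^h\xi],[T^{h+1}\xi])$ converges in law to a pair $(\phi,\psi)$. The laws of the two coordinates differ by at most $2/N_j$ in total variation, so $\phi$ and $\psi$ have the same law. The closed condition $\psi\circ T\le\phi$ holds almost surely. By \eqref{type},
\[
r^2(\psi)+d^2(Tc(\phi),c(\psi))\le\psi^2(Tc(\phi))\le r^2(\phi).
\]
Taking expectations, we get $Tc(\phi)=c(\psi)$ almost surely. Thus the law $\nu$ of $c(\phi)$ is $T$-invariant.

Let $w$ be in the support of $\nu$ and let $\eps>0$. For every $k$ we have $\nu(B(T^kw,\eps))\ge\nu(B(w,\eps))>0$. So the orbit of $w$ has no infinite $2\eps$-separated subset, and $w\in K$.
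\end{proof}

Given $v\in C$ and $h_1,\dots,h_s\in\N$, define
\begin{equation}\label{Y}
Y_0=v,\qquad Y_i=\frac1{i+1}\,v+\frac i{i+1}\,T^{h_i}Y_{i-1}\quad(1\le i\le s).
\end{equation}
These points depend only on the gaps $h_i$ between the times at which $v$ is used. This is why the next lemma can be applied to sets of times of density zero.

\begin{lemma}\label{means}
Let $N_j\to\infty$, and let $h_1,\dots,h_s$ be independent and uniform on $\{0,\dots,N_j-1\}$. Under every limit law of $[Y_s]$ we have $\inf_K\phi^2\le1/(s+1)$ almost surely.
\end{lemma}
\begin{proof}
We use induction on $s$, the case $s=0$ being trivial. Let $s\ge1$ and $\delta=1/(s+1)$. Along a further subsequence, the types of $(Y_{s-1},T^{h_s}Y_{s-1},Y_s)$ converge in law to a triple $(\chi,\psi,\phi)$. By Lemma~\ref{centers}, $c:=c(\psi)\in K$ almost surely.

For $w\in K$, let $Q_w$ be the closure of its orbit. The conditions
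\begin{align*}
\min\nolimits_{Q_w}\psi&\le\chi(w)&&(w\in K),\\
\phi^2(x)&\le(1-\delta)\psi^2(x)+\delta d^2(v,x)-\delta(1-\delta)\psi^2(v)&&(x\in C)
\end{align*}
define a closed subset of $\Ty^3$. They hold before the limit, by nonexpansiveness and \eqref{CN}, and hence almost surely in the limit. The first one and the induction hypothesis give $r^2(\psi)\le1/s$. The second one, with $x=c$, and \eqref{type} give
\[
\phi^2(c)\le(1-\delta)^2r^2(\psi)+\delta^2d^2(v,c)\le\frac{(1-\delta)^2}s+\delta^2=\frac1{s+1}.\qedhere
\]
\end{proof}

\section{The two iterations}

Put $\alpha_n=1-\beta_n$. The Tikhonov-Mann iteration $(x_n)$ and the modified Halpern iteration $(y_n)$ are given by
\begin{align}
u_n&=\alpha_nu+\beta_nx_n,& x_{n+1}&=(1-\lambda_n)u_n+\lambda_nTu_n,\label{TM}\\
v_n&=(1-\lambda_n)y_n+\lambda_nTy_n,& y_{n+1}&=\alpha_{n+1}u+\beta_{n+1}v_n.\label{MH}
\end{align}
We use the link found in \cite{CKL} in the following form: given $(y_n)$, the points $x_{n+1}:=v_n$ satisfy \eqref{TM} for $n\ge1$, with $u_n=y_n$.

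\begin{definition}
The scalars $(\beta_n),(\lambda_n)$ are \emph{admissible} if, for every closed convex subset $C$ of a complete CAT(0) space, every nonexpansive $T:C\to C$ with $Fix(T)\ne\emptyset$ and all $u,x_0,y_0\in C$, both iterations converge to the fixed point nearest to $u$.
\end{definition}

\subsection{Conditions on the scalars}

The hypotheses of \cite{CKL} are
\begin{gather*}
(H1)\ \sum\alpha_n=\infty,\qquad(H2)\ \sum|\beta_{n+1}-\beta_n|<\infty,\qquad(H3)\ \sum|\lambda_{n+1}-\lambda_n|<\infty,\\
(H4)\ \alpha_n\to0,\qquad(H5)\ \liminf\lambda_n>0.
\end{gather*}
Let $e_n=1$ if $\lambda_n\ge1/2$ and $e_n=0$ otherwise, and put
\[
\ell_n=|\lambda_n-e_n|,\qquad\tau_n=e_0+\dots+e_{n-1}.
\]
For the Halpern iteration, $\ell_n=0$ and $\tau_n=n$. The \emph{mass} of $A\subseteq\N$ is $\alpha(A)=\sum_{n\in A}\alpha_n$, and $\ell(A)$ is defined likewise. Intervals of indices are sets of consecutive integers. A \emph{window} is a nonempty finite interval $I$ with $\alpha(I)+\ell(I)\le1$. We write $I\to\infty$ when $I$ ranges over windows and $\min I\to\infty$. The set of \emph{gap vectors} of $A$ of order $s$ is
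\[
\Gamma_s(A)=\{(\tau_{n_1}-\tau_{n_0},\dots,\tau_{n_s}-\tau_{n_{s-1}})\mid n_0\le\dots\le n_s\text{ in }A\}.
\]
We consider the following conditions.
\begin{itemize}
\item[$(R)$] $\displaystyle\lim_{I\to\infty}\sum_{n\in I}\alpha_nz^{\tau_n}=0$ for every $z\in\mathbb C$ with $|z|=1$, $z\ne1$.
\item[$(G_s)$] Whenever $I_j\to\infty$, $A_j\subseteq I_j$ and $\inf_j\alpha(A_j)>0$, there are integers $N_j\to\infty$ with
\[
\limsup_{j\to\infty}N_j^{-s}\,\big|\Gamma_s(A_j)\cap[0,N_j)^s\big|>0.
\]
\item[$(G)$] $(G_s)$ holds for every $s\ge1$.
\end{itemize}

\begin{remark}\label{clock}
Under $(H5)$, a window far enough out contains a bounded number of indices with $e_n=0$, since $\ell_n=\lambda_n$ at these indices. It thus splits into a bounded number of intervals on which $\tau_n-n$ is constant. In verifying $(R)$ or $(G_s)$ we may therefore restrict ourselves to such windows and replace $\tau_n$ by $n$.
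\end{remark}

\begin{proposition}\label{classical}
Assume $(H4)$, $(H5)$ and one of the following: $(H2)$; $\alpha_{n+1}/\alpha_n\to1$; $\limsup\lambda_n<1$. Then $(R)$ and $(G)$ hold.
\end{proposition}
\begin{proof}
In each case $V(I):=\max_I\alpha_n+\sum_I|\alpha_{n+1}-\alpha_n|\to0$ as $I\to\infty$; in the third case this is because the windows have bounded length. Summation by parts gives $|1-z|\,|\sum_I\alpha_nz^n|\le2V(I)$, hence $(R)$.

Let $A_j\subseteq I_j$ have mass at least $\theta>0$, and choose $N_j\to\infty$ with $N_jV(I_j)\to0$. Cut $I_j$ into intervals $B$ of length $N_j$ and a shorter remainder, whose mass tends to $0$. Since $\sum_BN_j\max_B\alpha_n\le1+N_jV(I_j)$, for large $j$ some $B$ contains at least $\theta N_j/2$ points of $A_j$. They form at least $(\theta N_j/2)^{s+1}/(s+1)!$ nondecreasing $(s+1)$-tuples, and at most $N_j$ of these have the same gap vector.
\end{proof}

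\subsection{Sparse anchoring}

For a finite interval $B$ of positive mass, let $a_n=\alpha_n/\alpha(B)$ on $B$ and $a_n=0$ elsewhere, and put
\[
r_B(h)=|B|\sum_na_na_{n+h},\qquad E_k(B)=\frac1{|B|}\sum_{h\in\Z}r_B(h)^k.
\]
These are normalized versions of the higher energies of additive combinatorics \cite{SS}.

\begin{proposition}\label{moments}
Assume $(H5)$. Let $B_i$ be disjoint intervals with $|B_i|\to\infty$ and $0<\alpha(B_i)\le M$, which cover $\N$ up to a set of finite mass. If $\sup_iE_{s+1}(B_i)<\infty$, then $(G_s)$ holds.
\end{proposition}
\begin{proof}
Let $A_j\subseteq I_j$ have mass at least $\theta>0$. The intervals $B_i$ meeting $I_j$ have total mass at most $1+2M$. So, for large $j$, one of them, $B$, satisfies $\alpha(A_j\cap B)\ge\theta'\alpha(B)$, where $\theta'=\theta/(2+4M)$. Put $N_j=|B|$; then $N_j\to\infty$. For $h\in\Z^s$ let $q(h)=\sum_na_na_{n+h_1}\cdots a_{n+h_1+\dots+h_s}$. We have
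\[
\sum_{h\in\Gamma_s(A_j\cap B)}q(h)\ge\frac{(\theta')^{s+1}}{(s+1)!},\qquad
\sum_{h\in\Z^s}q(h)^2=\sum_{l\in\Z}\Big(\sum_na_na_{n+l}\Big)^{s+1}=\frac{E_{s+1}(B)}{N_j^s}.
\]
By the Cauchy-Schwarz inequality, $N_j^{-s}|\Gamma_s(A_j\cap B)|$ is bounded away from $0$.
\end{proof}

\begin{example}\label{klogk}
Let $f(k)=k\ln k$. Put $\alpha_n=1/k$ if $n=\lfloor f(k)\rfloor$ with $k\ge2$, and $\alpha_n=0$ otherwise. Then $(H1)$ and $(H4)$ hold. We check $(G)$ and $(R)$, assuming $(H5)$.

Let $B=[\lfloor f(L)\rfloor,\lfloor f(2L)\rfloor)$, with $L$ a power of $2$. Then $|B|\asymp L\ln L$, $a_n=O(1/L)$ and $r_B=O(\ln L)$. Suppose that $h\ge\ln^2L$ and $|f(k+l)-f(k)-h|<1$, where $L\le k<k+l<2L$. Then $l=h/\ln L+O(h/\ln^2L)$. For each such $l$ there are $O(L/l)$ possible values of $k$, as $f'(k+l)-f'(k)\ge l/(2L)$. Altogether there are $O(L/\ln L)$ pairs, so $r_B(\pm h)=O(1)$. Hence, for each $s$, the numbers $E_{s+1}(B)$ are bounded, and $(G)$ holds.

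For every real $b\ne0$, the sequence $(bf(k))$ is equidistributed modulo $1$, by van der Corput's estimate \cite[Chapter~1]{KN}. Let $z=e^{2\pi i\vartheta}$ with $0<\vartheta<1$. Write $z^{\lfloor f(k)\rfloor}=e^{2\pi i\vartheta f(k)}e^{-2\pi i\vartheta\{f(k)\}}$ and approximate $x\mapsto e^{-2\pi i\vartheta\{x\}}$ in mean by trigonometric polynomials. This gives $\sum_{k\le L}z^{\lfloor f(k)\rfloor}=o(L)$. The indices $k$ belonging to a window lie in an interval $[L,3L]$, so $(R)$ follows by partial summation.
\end{example}

For $0<\kappa<1$, consider the power saving condition
\[
(S_\kappa)\qquad\sup_{|z|=1}\Big|\sum_{n=1}^N(n\alpha_n-1)z^n\Big|=O(N^{1-\kappa}).
\]

\begin{proposition}\label{saving}
Assume $(H5)$, $(S_\kappa)$ and $\alpha_n=O(n^{\gamma-1})$, where $0<(s+2)\gamma\le\kappa$. Then $(H1)$, $(H4)$, $(R)$ and $(G_s)$ hold.
\end{proposition}
\begin{proof}
Condition $(H4)$ is clear. By partial summation, $\sum(\alpha_n-1/n)z^n$ converges whenever $|z|=1$. This gives $(H1)$ and $(R)$, and shows that the mass of $B=[N,2N)$ tends to $\ln2$.

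Let $b_n=n\alpha_n1_B(n)$ and $\tilde r(h)=N^{-1}\sum_nb_nb_{n+h}$. Then $r_B=O(\tilde r)$ and $\tilde r=O(N^{2\gamma})$. Let $r^0\le1$ be defined like $\tilde r$, with $1_B$ in place of $b$. Parseval's identity and $(S_\kappa)$ yield
\[
\sum_h|\tilde r(h)-r^0(h)|^2\le N^{-2}\|\hat b-\hat1_B\|_\infty^2\int(|\hat b|+|\hat1_B|)^2=O(N^{1+2\gamma-2\kappa}).
\]
This also bounds the number of $h$ with $\tilde r(h)>2$. Hence $E_{s+1}(B)=O(1+N^{2(s+2)\gamma-2\kappa})=O(1)$. Apply Proposition~\ref{moments} to the dyadic intervals.
\end{proof}

\section{Strong convergence}

Until Theorem~\ref{main} we keep the setting of Section~\ref{sec-cat}. An \emph{orbit over} a window $I$ is a family $(w_n)_{n\in I}$ in $C$ with $w_{n+1}=T^{e_n}w_n$ whenever $n,n+1\in I$. For such an orbit put
\[
\mathcal E(I,w)=\sum_{n\in I}\alpha_n\big(d^2(u,w_n)-\rho^2\big).
\]

\begin{lemma}\label{compact}
Assume $(R)$, and let $Q\subseteq K$ be compact. Then $\liminf_{I\to\infty}\inf_w\mathcal E(I,w)\ge0$, where $w$ ranges over the orbits over $I$ that start in $Q$.
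\end{lemma}
\begin{proof}
As $\mathcal E$ is $2$-Lipschitz in the starting point, it suffices to treat one starting point $q$. Put $g(k)=d^2(u,T^kq)$. Since $\|g(\cdot+i)-g(\cdot+j)\|_\infty\le2d(T^iq,T^jq)$, the translates of $g$ are relatively compact in $\ell^\infty(\N)$. By Fr\'echet's theorem \cite{Fre} (see also \cite{dLG}), such a sequence is the sum of a null sequence and a uniform limit of trigonometric polynomials. Given $\eps>0$, we thus have
\[
\Big|g(k)-b_0-\sum_{i=1}^mb_iz_i^k\Big|\le\eps\qquad(k\ge k_0),
\]
for suitable $k_0$, coefficients $b_i$ and unimodular $z_i\ne1$.

A subsequence of the functions $N^{-1}\sum_{k<N}d^2(\cdot,T^kq)$ converges pointwise to a continuous strongly convex $F$ with $F\circ T\le F$. Then $|F(u)-b_0|\le\eps$, and $F(u)\ge\rho^2$ by \eqref{inv}.

For every $k$, the mass of $\{n\in I\mid\tau_n=k\}$ is at most the mean of $|\sum_I\alpha_nz^{\tau_n}|$ over the unit circle. This mean tends to $0$ by $(R)$ and dominated convergence. So the indices with $\tau_n-\tau_{\min I}<k_0$ have mass $o(1)$. Applying $(R)$ to each $z_i$, we obtain $\mathcal E(I,w)\ge-2\eps-o(1)$.
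\end{proof}

\begin{lemma}\label{gaps}
Assume $(G)$. Let $I_j\to\infty$, let $w^j$ be an orbit over $I_j$, and suppose that the measures $\mu_j=\sum_{n\in I_j}\alpha_n\delta_{[w^j_n]}$ converge to $\mu$. Then $c(\phi)\in K$ for $\mu$-almost every $\phi$.
\end{lemma}
\begin{proof}
Suppose not. If $c(\phi)\notin K$, then $\inf_K\phi>r(\phi)$, by \eqref{type} and because $K$ is closed. By separability, there are $v\in C$ and $t,\eps>0$ such that
\[
Z=\{\phi\mid\phi(v)\le t,\ \inf\nolimits_K\phi\ge t+4\eps\}
\]
has positive measure. Let $F_1\subseteq F_2\subseteq\cdots$ be nonempty finite subsets of $K$ with dense union. The sets
\[
U_j=\{\phi\mid\phi(v)<t+\eps,\ \min\nolimits_{F_j}\phi>t+3\eps\}
\]
are open and contain $Z$. Passing to a subsequence of the windows, we may assume that $A_j=\{n\in I_j\mid[w_n^j]\in U_j\}$ has mass at least $\mu(Z)/2$ for all $j$.

Choose $s\ge1$ with $1/(s+1)<4\eps^2$. Let $n_0\le\dots\le n_s$ be in $A_j$, with gap vector $(h_1,\dots,h_s)$, and define $Y_i$ by \eqref{Y}. We have $w^j_{n_i}=T^{h_i}w^j_{n_{i-1}}$ and $d(v,w^j_{n_i})<t+\eps$. Nonexpansiveness and the convexity of balls give, by induction, $d(Y_i,w^j_{n_i})<t+\eps$. Therefore
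\[
d(Y_s,F_j)>2\eps\quad\text{for every }(h_1,\dots,h_s)\in\Gamma_s(A_j).
\]
By $(G_s)$, there are $\theta>0$ and $N_j\to\infty$ such that, along a subsequence, this holds with probability at least $\theta$ for a uniformly chosen vector in $\{0,\dots,N_j-1\}^s$. A limit law of $[Y_s]$ then gives measure at least $\theta$ to each of the decreasing closed sets $\{\phi\mid\min_{F_m}\phi\ge2\eps\}$, and so to their intersection $\{\phi\mid\inf_K\phi\ge2\eps\}$. This contradicts Lemma~\ref{means}.
\end{proof}

\begin{proposition}\label{ergodic}
Assume $(R)$ and $(G)$. Then $\liminf_{I\to\infty}\inf_w\mathcal E(I,w)\ge0$, where $w$ ranges over all orbits over $I$.
\end{proposition}
\begin{proof}
By compactness, it suffices to consider $I_j,w^j,\mu_j,\mu$ as in Lemma~\ref{gaps}. Let $\eps>0$ and $\eta=\eps^2/8$. By that lemma, there is a nonempty finite union $Q\subseteq K$ of orbit closures such that $d(c(\phi),Q)\le\eta$ outside a set of $\mu$-measure less than $\eps$. The set $Q$ is compact and $T(Q)\subseteq Q$.

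Call $\phi$ \emph{bad} if some $q\in Q$ satisfies $\phi(q)\le\min_Q\phi+\eta$ and $d(u,q)\ge\phi(u)+\eps$. The bad types form a closed set. Suppose that $d(c(\phi),Q)\le\eta$ and $\phi(q)\le\min_Q\phi+\eta$. Then $\phi(q)\le r(\phi)+2\eta$, so \eqref{type} gives $d^2(q,c(\phi))\le4\eta<\eps^2$. As $d(u,c(\phi))\le\phi(u)$, such a $\phi$ is not bad. Hence the bad types have $\mu_j$-measure less than $\eps$ for large $j$.

The distance $d(w^j_n,Q)$ is nonincreasing in $n$. Split $I_j$ into at most $1+1/\eta$ intervals $J$ on which it varies by at most $\eta$. Let $(q_n)$ be the orbit over $J$ starting at a point of $Q$ nearest to $w^j_{\min J}$. Then $d(w^j_n,q_n)\le d(w^j_n,Q)+\eta$ on $J$. Unless $[w^j_n]$ is bad, it follows that $d^2(u,w^j_n)\ge d^2(u,q_n)-2\eps$. Applying Lemma~\ref{compact} to each $J$, we get $\mathcal E(I_j,w^j)\ge-3\eps-o(1)$.
\end{proof}

\begin{theorem}\label{main}
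Assume $(H1)$ and $(G)$. The following are equivalent:
\begin{enumerate}
\item the scalars are admissible;
\item $x_n\to0$ whenever $C=\mathbb C$, $u=1$, $x_0=0$ and $Tx=zx$ with $|z|=1$, $z\ne1$;
\item $(H4)$ and $(R)$ hold.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). For $z=i$ we have $|u_n|\le\sqrt2|x_{n+1}|$, so $\alpha_n=u_n-\beta_nx_n\to0$. For general $z$, write $1-\lambda_n+\lambda_nz=z^{e_n}\zeta_n$, where $|\zeta_n-1|\le2\ell_n$. Then
\[
z^{-\tau_{n+1}}x_{n+1}-z^{-\tau_n}x_n=z^{-\tau_n}\big(\alpha_n-\alpha_nx_n+(\zeta_n-1)u_n\big).
\]
Summing over a window and using $x_n,u_n\to0$, we obtain $(R)$ for $\bar z$.

(iii)$\Rightarrow$(i). Let $p$ be the fixed point nearest to $u$. By $(H4)$ and the link between the iterations, it suffices to show that $x_n\to p$ whenever \eqref{TM} holds for $n\ge1$. The smallest closed convex $T$-invariant set containing $u,x_1,p$ is separable and lies in a ball around $p$. After restricting to it and rescaling, we are in the setting of Section~\ref{sec-cat}.

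Put $D_n=d^2(x_n,p)$ and $f_n=d^2(u,x_n)-\rho^2$. Two applications of \eqref{CN}, together with $\lambda_n(1-\lambda_n)\ge\ell_n/2$, give
\begin{align}
D_{n+1}&\le D_n+\alpha_n-\tfrac12\ell_nd^2(u_n,Tu_n),\label{a}\\
D_{n+1}&\le D_n-\alpha_nD_n-\alpha_nf_n+\alpha_n^2.\label{b}
\end{align}
The triangle inequality and nonexpansiveness give
\begin{align}
d(x_{n+1},Tx_{n+1})&\le d(u_n,Tu_n)\le d(x_n,Tx_n)+2\alpha_n,\label{c}\\
d(x_{n+1},T^{e_n}x_n)&\le\alpha_n+\ell_n.\label{d}
\end{align}
Fix $\eps\in(0,1)$, take $\theta$ from Lemma~\ref{afp}, and put $\sigma=\min\{\theta/8,\eps/2\}$ and $\Lambda=16/\theta^2$.

\smallskip
\noindent\textbf{Claim:} If $J=[m,m')$ satisfies $\sigma\le\alpha(J)\le2\sigma$ and $m$ is large enough, then $\sum_J\alpha_nf_n\ge-3\eps\alpha(J)$.

\noindent\textbf{Proof of claim:} Let $J'$ be the shortest initial segment of $J$ with $\ell(J')\ge\Lambda$, or $J'=J$ if there is none. In the first case, summing \eqref{a} shows that $d^2(u_k,Tu_k)\le4/\Lambda=\theta^2/4$ for some $k\in J'$. By \eqref{c}, every $n\in J\setminus J'$ then satisfies $d(x_n,Tx_n)\le\theta/2+4\sigma\le\theta$, and so $f_n\ge-\eps$.

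In both cases $\alpha(J')+\ell(J')\le\Lambda+2$. Group the indices $n\in J'$ according to the integer part of $\eps^{-1}\sum_{m\le i<n}(\alpha_i+\ell_i)$. There are at most $1+(\Lambda+2)/\eps$ groups. By $(H4)$, their last indices have total mass $o(1)$ as $m\to\infty$. The rest of a group, if nonempty, is a window $I$ with $\alpha(I)+\ell(I)<\eps$. By \eqref{d}, on $I$ the sequence $(x_n)$ stays within $\eps$ of an orbit over $I$. Proposition~\ref{ergodic} now gives $\sum_{J'}\alpha_nf_n\ge-2\eps\alpha(J')-o(1)$. The claim follows, since $\alpha(J)\ge\sigma$.\hfill$\blacksquare$

\smallskip
For $J$ as in the claim and $n\in J$, we have $\alpha_n\le\eps$ and, by \eqref{a}, $D_{m'}-\eps\le D_n\le D_m+\eps$. Summing \eqref{b} over $J$ yields
\[
(1+\alpha(J))(D_{m'}-5\eps)\le D_m-5\eps.
\]
By $(H1)$ and $(H4)$, a tail of $\N$ splits into consecutive intervals of this kind. Hence $\limsup D_n\le6\eps$, and $\eps$ was arbitrary.
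\end{proof}

By Proposition~\ref{classical}, Theorem~\ref{main} contains the convergence theorem of \cite{CKL}, even without $(H3)$. It also shows that the weights of Example~\ref{klogk}, which vanish outside a set of density zero, are admissible together with every $(\lambda_n)$ satisfying $(H5)$.

\section{Divergence}\label{sec-div}

\subsection{CAT(1) metrics on semilattices}

By a \emph{semilattice} we mean a poset $P$ in which any two elements $a,b$ with a common lower bound have a greatest one, $a\wedge b$. We always equip $P$ with a strictly increasing \emph{level} map into a finite set of integers. For $v\in P$, the sets $P_{<v}$ and $P_{>v}$ are again semilattices.

Let $\Sigma$ be a positive definite matrix with unit diagonal, indexed by the levels. We denote by $\Delta_\Sigma(P)$ the piecewise spherical complex whose simplices are the chains of $P$, each chain having as Gram matrix the corresponding submatrix of $\Sigma$. Different components are at infinite distance.

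\begin{theorem}\label{lattice}
For every $k$ there is such a matrix $\Sigma$, with all entries strictly positive, for which $\Delta_\Sigma(P)$ is CAT(1) for every semilattice $P$ with levels in $\{1,\dots,k\}$.
\end{theorem}

For the identity matrix, the CAT(1) property is Gromov's lemma on flag complexes \cite[II.5.18]{BH}. The point is to make all edges shorter than $\pi/2$. Our metrics are weighted versions of the orthoscheme metrics of Brady and McCammond \cite{BM}, which have the required curvature for modular lattices \cite{CCHO}. The use of a perturbation argument follows an idea of Moussong \cite{Mou}.

A \emph{short loop} is a nonconstant closed local geodesic of length at most $2\pi$. We use these facts about piecewise spherical complexes with finitely many shapes:
\begin{itemize}
\item Their components are complete geodesic spaces. A geodesic consists of finitely many segments in simplices, and their number is bounded in terms of its length and the shapes \cite[I.7.19, I.7.28--30]{BH}.
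\item If the vertex links are CAT(1) and there is no short loop, then the complex is CAT(1) \cite[II.5.4]{BH}.
\item Spherical joins of CAT(1) spaces are CAT(1), Euclidean cones over them are CAT(0), and their local geodesics of length at most $\pi$ are geodesics \cite[II.3.14--15, II.1.4]{BH}.
\end{itemize}

\begin{lemma}\label{perturb}
Let $\Sigma_l\to\Sigma$, with $\Sigma$ positive definite. Suppose that each $\Delta_l=\Delta_{\Sigma_l}(P_l)$ has CAT(1) vertex links and contains a short loop. Then $\Delta_\Sigma(P)$ contains a short loop for some semilattice $P$.
\end{lemma}
\begin{proof}
Barycentric coordinates are Lipschitz, uniformly in $l$. So there is $\eps\in(0,1)$ such that every $\eps$-ball in every $\Delta_l$ lies in the open star of a vertex. This star is identified, preserving lengths, with an open subset of the suspension of the link, which is CAT(1). Hence local geodesics of length less than $\eps$ are minimizing. In particular, the short loop in $\Delta_l$ has length $L_l\ge\eps$. Fix an integer $M>4\pi/\eps$ and take equally spaced points $z_{l,i}$, $i\in\Z/M\Z$, on it. Then
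\begin{equation}\label{polygon}
d(z_{l,i},z_{l,i+1})=L_l/M,\qquad d(z_{l,i-1},z_{l,i+1})=2L_l/M.
\end{equation}

Let $P$ be a nonprincipal ultraproduct of the $P_l$; it is a semilattice by \L o\'s's theorem. A sequence of points of the $\Delta_l$ determines a point of $\Delta_\Sigma(P)$: take the ultraproduct of the carrying chains and the limits of the barycentric coordinates. The distance between two such points is the limit of the distances. Indeed, a path through finitely many simplices of $\Delta_\Sigma(P)$ can be copied in almost all $\Delta_l$, with an error tending to $0$. Conversely, $\Delta_l$ and $\Delta_\Sigma(P_l)$ are $(1+o(1))$-bi-Lipschitz, and geodesics of bounded length in the latter have a bounded number of segments, so they pass to the limit.

Thus \eqref{polygon} holds for the limit points, with $L=\lim L_l\in[\eps,2\pi]$. Joining consecutive limit points by geodesics gives a short loop.
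\end{proof}

\begin{proof}[Proof of Theorem~\ref{lattice}]
We shall choose numbers $0=t_0<t_1<\cdots$ with $t_{a+1}\ge3t_a$. For $i<a\le b<j$ put
\[
\Sigma^{ij}_{ab}=\sqrt{\frac{(t_a-t_i)(t_j-t_b)}{(t_b-t_i)(t_j-t_a)}},\qquad
\Sigma^{i\infty}_{ab}=\sqrt{\frac{t_a-t_i}{t_b-t_i}}.
\]
These are the correlations at times $t_a,t_b$ of a Brownian bridge on $[t_i,t_j]$, respectively of a Brownian motion started at time $t_i$. So they form positive definite matrices with positive entries. Write $\Delta^{ij}$ for the corresponding complexes, allowing $j=\infty$. By positivity,
\begin{equation}\label{star}
\text{each point of the closed star of a vertex is at distance $<\pi/2$ from it.}
\end{equation}
The Gram matrices of the link of a vertex $v$ of level $a$ are the correlations conditional on the value at time $t_a$. By the Markov property, this link is the spherical join
\begin{equation}\label{link}
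\Delta^{ia}(P_{<v})*\Delta^{aj}(P_{>v}).
\end{equation}

We choose the $t_k$ inductively so that the following holds.
\begin{itemize}
\item[$(A_k)$] For $0\le i\le k$ and $j\in\{i+1,\dots,k,\infty\}$, and for every semilattice $P$ with levels in $\{a\le k\mid i<a<j\}$, the complex $\Delta^{ij}(P)$ is CAT(1) and has no short loop.
\end{itemize}
The theorem is the case $(i,j)=(0,\infty)$. In $(A_0)$ all complexes are empty.

Assume $(A_k)$. We show that each new case of $(A_{k+1})$ holds for all sufficiently large $t_{k+1}$. We treat first $j=k+1$ and then $j=\infty$, each time by downward induction on $i$. By \eqref{link}, the vertex links are CAT(1) by the cases already treated. By Lemma~\ref{perturb}, it remains to exclude short loops for the limit of $\Sigma^{ij}$ as $t_{k+1}\to\infty$. For $j=k+1$ this limit is $\Sigma^{i\infty}$ on the levels $i+1,\dots,k$, and $(A_k)$ applies.

For $j=\infty$, the level $k+1$ becomes orthogonal to all others. Let $Y$ be the complex $\Delta^{i\infty}$ of the elements of level at most $k$. For $v$ of level $k+1$, let $Y_v=\Delta^{i\infty}(P_{<v})\subseteq Y$. By $(A_k)$, these complexes are CAT(1) in their own metrics and have no short loops. The limit complex is obtained from $Y$ by attaching the spherical joins $v*Y_v$.

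\smallskip
\noindent\textbf{Claim:} Let $x,y\in Y_v$ with $d_{Y_v}(x,y)\ge\pi$. Every path $\sigma$ in $Y$ of length at most $\pi$ between $x$ and $y$ lies in $Y_v$.

\noindent\textbf{Proof of claim:} For a vertex $a$ of $Y$ of level $l$, put $w(a)=t_l-t_i$. Let $\bar a$ be the point of norm $\sqrt{w(a)}$ in direction $a$ in the Euclidean cone over $Y$. Then $\langle\bar a,\bar b\rangle=w(a)$ for $a\le b$. Define $\Phi:\mathrm{Cone}(Y)\to\mathrm{Cone}(Y_v)$, linearly on each simplicial cone, by $\Phi(\bar a)=\overline{a\wedge v}$, with $\Phi(\bar a)=0$ if the meet does not exist.

For a chain $a_1<\dots<a_m$, the increments $\bar a_l-\bar a_{l-1}$, where $\bar a_0=0$, are orthogonal, and so are their images. If $a_l<v$, the increment is fixed by $\Phi$. Otherwise its squared norm is at least $\frac23w(a_l)$, while that of its image is at most $\frac13w(a_l)$. So $\Phi$ is a $1$-Lipschitz retraction, and it preserves the norm of a tangent vector only if this vector is in the span of the vertices below $v$.

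It follows that $d_Y(x,y)\ge\pi$. Thus $\sigma$ is a geodesic of length $\pi$, and the cone over it is a flat half-plane whose boundary line $g$ is fixed by $\Phi$. Let $\tilde g(t)$ be the point at height $1$ above $g(t)$. For $t<t'$ and $L>0$,
\[
2L\le d(g(-L),\tilde g(t))+d(\Phi\tilde g(t),\Phi\tilde g(t'))+d(\tilde g(t'),g(L)).
\]
Letting $L\to\infty$ gives $d(\Phi\tilde g(t),\Phi\tilde g(t'))\ge t'-t$. So $\Phi$ preserves the speed of the piecewise linear curve $\tilde g$. Therefore the coefficient of each vertex $a\not<v$ is constant along $\tilde g$. The radial projection of $\tilde g$ is the interior of $\sigma$. If one of these coefficients were positive, $\sigma$ would lie in the closed star of $a$, contradicting \eqref{star} and $d_Y(x,y)=\pi$. Hence they all vanish.\hfill$\blacksquare$

\smallskip
Suppose now that the limit complex has a short loop. It does not lie in $Y$, so it meets $(v*Y_v)\setminus Y_v$ for some $v$. The Euclidean cone over $v*Y_v$ is $[0,\infty)\times\mathrm{Cone}(Y_v)$. Hence $h=\cos d(v,\cdot)\ge0$ satisfies $h''+h=0$ along local geodesics in $v*Y_v$. Consequently the loop is not contained in $v*Y_v$, and it crosses $(v*Y_v)\setminus Y_v$ in an arc of length exactly $\pi$. This arc is a geodesic of $v*Y_v$, so its endpoints satisfy $d_{Y_v}(x,y)\ge\pi$.

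The remaining arc $\sigma$ has length at most $\pi$ and does not lie in $v*Y_v$. By the claim, it does not lie in $Y$. It must therefore be a single crossing of $(v'*Y_{v'})\setminus Y_{v'}$ with $v'\ne v$. But then $x,y\in Y_v\cap Y_{v'}$ lie in the closed star of $v\wedge v'$ in $Y_v$. This contradicts \eqref{star}.
\end{proof}

\subsection{From semilattices to the Halpern iteration}

We call $S\subseteq\N$ \emph{$k$-free} if it contains no sumset $A+B$ with $A,B\subseteq\Z$ and $|A|=|B|=k$.

\begin{theorem}\label{divergence}
Let $\lambda_n=1$ for all $n$, and let $S$ be $k$-free for some $k\ge2$. Suppose that there are finite intervals $J$ of arbitrarily large mass such that $\alpha_n=0$ for $n\in J\setminus S$. Then there are a complete CAT(0) complex $X$ of dimension at most $2k-2$, an isometry $T$ of $X$ with a unique fixed point $o$, and $u\in X$ such that $\limsup d(x_n,o)>0$ for every $x_0\in X$.
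\end{theorem}
\begin{proof}
Put $V_n=n-S$ for $n\in\Z$. Let $P$ consist of the singletons of $\Z$ and the nonempty intersections of nonempty families of sets $V_n$, ordered by inclusion. If $A\in P$ and $|A|\ge k$, then the number $m(A)$ of indices $n$ with $A\subseteq V_n$ lies between $1$ and $k-1$, because $S$ is $k$-free. Moreover, $A$ is the intersection of these $V_n$. Give such an $A$ the level $2k-1-m(A)$, and give the other elements $A$ the level $|A|$. Then $P$ is a semilattice with levels in $\{1,\dots,2k-2\}$.

Take $\Sigma$ from Theorem~\ref{lattice}, and let $b>0$ be its least entry. Let $X$ be the Euclidean cone over $\Delta_\Sigma(P)$, with apex $o$. Translation by $1$ preserves order and levels, so it induces an isometry $T$ of $X$. It fixes no element of $P$, and hence no point of $X$ except $o$. Let $u$ be the point at distance $1$ from $o$ in the direction of the vertex $\{0\}$.

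For $x\in X$ with direction $\hat x$, put
\[
g_n(x)=d(o,x)\cos\min\{\pi,d(\hat x,V_n)\}.
\]
This is the negative of the Busemann function of the ray through $V_n$, so it is concave. Also $g_{n+1}(Tx)=g_n(x)$. If $n\in S$, then $\{0\}\subseteq V_n$, so $g_n(u)\ge b$. Hence, for $n\in J$,
\[
g_{n+1}(x_{n+1})=g_n(u_n)\ge\alpha_nb+(1-\alpha_n)g_n(x_n).
\]
All iterates lie within $M=\max\{1,d(o,x_0)\}$ of $o$. For $n=\max J+1$ we obtain $d(o,x_n)\ge g_n(x_n)\ge b-(b+M)e^{-\alpha(J)}$. Thus $\limsup d(o,x_n)\ge b$.
\end{proof}

\begin{lemma}\label{free}
Let $\gamma>0$. Let $S\subseteq\{1,2,\dots\}$ contain each $n$ independently, with probability at most $n^{-\gamma}$. Almost surely, $S$ is $k$-free for some $k\ge2$.
\end{lemma}
\begin{proof}
Fix an integer $s\ge\max\{3,3/\gamma\}$. A \emph{pattern} is a set $B$ of $s$ integers with $\min B=0$. An \emph{occurrence} of $B$ is an integer $a\ge\max B$ with $a+B\subseteq S$. If $\max B=M$, the expected number of occurrences is at most $\sum_{a\ge M}a^{-3}\le1/M$. By independence, the probability of $s$ occurrences with pairwise disjoint translates $a+B$ is at most $M^{-s}$. There are at most $M^{s-2}$ patterns with maximum $M$, and a translate of $B$ meets at most $s^2$ translates. By the Borel-Cantelli lemma, almost surely all but finitely many patterns have fewer than $s^3$ occurrences. Each pattern has finitely many, so there is a (random) $L$ such that every pattern has fewer than $L$.

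Suppose that $S$ is not $(s+L)$-free. Then $a_0+A+B\subseteq S$, where $a_0\ge1$, $\min A=\min B=0$ and $|A|=|B|=s+L$. Let $A'$ and $B'$ consist of the $s$ smallest elements of $A$ and $B$. By symmetry, assume $\max B'\le\max A'$. The numbers $a_0+a$ with $a\in A\setminus A'$ are then $L$ occurrences of $B'$, a contradiction.
\end{proof}

\subsection{The threshold}

\begin{theorem}\label{threshold}
\begin{enumerate}
\item Assume $(H5)$, $(S_\kappa)$ for some $\kappa$, and $\alpha_n\le n^{-1+o(1)}$. Then the scalars are admissible.
\item For all $\gamma>0$ and $s\ge1$ there are scalars with $\lambda_n=1$ and $\alpha_n\le n^{-1+\gamma}$ that satisfy $(S_{1/4})$, $(H1)$, $(H4)$, $(R)$ and $(G_1),\dots,(G_s)$, but are not admissible.
\item Let $(p_n)_{n\ge1}$ be nonincreasing, with $1/n\le p_n\le1$. Let $\xi_n\in\{0,1\}$ be independent with means $p_n$, and put $\lambda_n=1$, $\alpha_0=0$ and $\alpha_n=\xi_n/(np_n)$. If $p_n=n^{-o(1)}$, the scalars are almost surely admissible. Otherwise they are almost surely not admissible.
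\end{enumerate}
\end{theorem}
\begin{proof}
(i) Proposition~\ref{saving} applies for every $s$. Use Theorem~\ref{main}.

(iii) Suppose first that $p_N\ge N^{-1/8}$ for all large $N$. The variables $n\alpha_n-1$, $1\le n\le N$, are then independent, centered and bounded by $N^{1/8}$. By Hoeffding's inequality, for each $z$ the sum in $(S_{1/4})$ exceeds $N^{3/4}$ in modulus with probability $O(\exp(-bN^{1/4}))$, where $b>0$ is absolute. Take a union bound over the roots of unity of order $N^2$. Replacing $z$ by the nearest such root changes the sum by $O(N^{1/8})$. By the Borel-Cantelli lemma, $(S_{1/4})$ holds almost surely. If $p_n=n^{-o(1)}$, admissibility now follows from (i).

Otherwise there is $\gamma>0$ with $p_N\le N^{-2\gamma}$ for infinitely many $N$. On the union $E$ of the corresponding intervals $[N,N^2)$ we have $p_n\le n^{-\gamma}$. By Lemma~\ref{free}, $S=\{n\in E\mid\xi_n=1\}$ is almost surely $k$-free for some $k$. The mass of $[N,N^2)$ has mean at least $\ln N$ and variance at most its mean. So these masses tend to infinity in probability, and are almost surely unbounded. Theorem~\ref{divergence} applies.

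(ii) We may assume that $(s+2)\gamma\le1/4$. Take $p_n=n^{-\gamma}$ in (iii). By the above, almost every realization satisfies $(S_{1/4})$ and is not admissible. The remaining conditions follow from Proposition~\ref{saving}.
\end{proof}

In the negative part of (iii), the space and the isometry depend on the realization of $(\xi_n)$.

\section{Rates of metastability}

A \emph{rate of metastability} of $(x_n)$ is a map $\Omega:\N\times\N^\N\to\N$ such that, for all $k$ and $g$, the set $\{x_n\mid N\le n\le N+g(N)\}$ has diameter at most $1/(k+1)$ for some $N\le\Omega(k,g)$. The compactness argument of Avigad and Iovino \cite{AI} shows that the uniformity of the rates in \cite{CKL} persists under our hypotheses.

\begin{proposition}
Fix admissible scalars and $M>0$. There is a common rate of metastability for the iterations \eqref{TM} and \eqref{MH}, valid in all CAT(0) spaces and for all nonexpansive $T$ having a fixed point within distance $M$ of the anchor and of the starting point.
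\end{proposition}
\begin{proof}
Suppose that, for one of the two iterations and some $k,g$, no bound exists. For each $j$, choose an instance in which no $N\le j$ works, and restrict it to the closed ball of radius $M$ around the fixed point. An ultralimit of these balls is a complete CAT(0) space \cite[I.5.53, II.3.10]{BH}. The mappings induce on it a nonexpansive mapping with a fixed point. By uniqueness of geodesics, the ultralimits of the iterates form the corresponding iteration. It has diameter at least $1/(k+1)$ on every interval $[N,N+g(N)]$, which contradicts admissibility.
\end{proof}

\section{Conclusions}

Convergence of the two iterations in CAT(0) spaces requires neither regular variation of the scalars nor a positive density of anchoring times. Under $(H1)$ and the gap condition $(G)$, it is decided by plane rotations. The condition cannot be truncated at any finite order, and for random anchoring the threshold lies exactly at the densities $n^{-o(1)}$.

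Two questions remain. We have not characterized admissibility for arbitrary scalars that violate $(G)$. Also, our rates of metastability come from a compactness argument, and it would be of interest to extract explicit ones from the proof of Theorem~\ref{main}.

\end{document}
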